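# THE EXACT PARAMETER RANGE OF THE MODIFIED SUBGRADIENT EXTRAGRADIENT RULE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Petruşel, Qin and Yao solve a pseudomonotone variational inequality, together with a system of variational inclusions and a common fixed-point problem, by a line-search rule whose parameters satisfy $\lambda\nu<1$. For every closed convex set $C$ of dimension at least two in a real Hilbert space, we find the exact range of their convergence theorem: $\lambda\nu<3/2$ if $C$ is affine, and $\lambda\nu\le1$ otherwise. For affine operators we obtain exact bounds in terms of a sector constant, assuming on non-affine sets that the first trial step is at most $1/2$. For gradients of convex quadratics these bounds are $8/5$ and $4/3$. For the variational inequality alone, averaging with weight $\beta\in[0,1)$ moves the threshold on affine sets to $(3+\beta)/2$. On non-affine sets with nonempty relative interior it remains $1$: for every $\lambda\nu\in(1,2)$, some Lipschitz pseudomonotone operator traps an open set of starting points near a cycle when the viscosity weights are small. If $\beta=0$, this operator can be the gradient of a smooth strongly convex function.

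**Key Words and Phrases:** Modified subgradient extragradient rule, variational inequality problem, Armijo line search, sharp parameter range, attracting cycle.

**2020 Mathematics Subject Classification:** 47H09, 47J20, 47J25, 65K15.

## 1. Introduction

Let $C$ be a closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. The variational inequality problem (VIP) for $A:H\to H$ asks for $p\in C$ with $\langle Ap,x-p\rangle\ge0$ for all $x\in C$. Its solution set is written $\mathrm{VI}(C,A)$. When no Lipschitz constant is available, the extragradient method is commonly combined with a line search and a separating half-space, as in Iusem and Svaiter [9] and Solodov and Svaiter [14]. Reich, Thong, Dong, Li and Dung [11] introduced the following rule, with $\gamma=1$.

**Algorithm 1.1.**

**Initial step:** Fix $\lambda,\nu>0$, $\ell\in(0,1)$ and a first trial step $\gamma\in(0,1]$. Let $u\in C$.

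**Step 1.** Put $y=P_C(u-\lambda Au)$ and $\varepsilon=u-y$.

**Step 2.** Put $t=u-\tau\varepsilon$, where $\tau$ is the largest of $\gamma,\gamma\ell,\gamma\ell^2,\dots$ such that
$$2\langle Au-A(u-\tau\varepsilon),\varepsilon\rangle\le\nu\|\varepsilon\|^2. \tag{1.1}$$

**Step 3.** Put $Tu=P_{C(u)}u$, provided that $C(u)\ne\emptyset$, where
$$C(u)=C\cap Q(u),\qquad Q(u)=\Big\{x\in H:\langle At,u-x\rangle\ge\frac{\tau}{2\lambda}\|\varepsilon\|^2\Big\}.$$

In [11] the rule is followed by a viscosity step. Ceng, Petruşel, Qin and Yao [4] combined it with a system of general variational inclusions, countably many pseudocontractions, an asymptotically nonexpansive mapping and an averaging step. Both papers assume $\lambda\nu<1$, as does every convergence theorem for this rule that we know.

The hyperplanes of [9, 14] pass through $t$, so they never remove a solution. The depth of $Q(u)$ is prescribed instead, and for $\lambda\nu>1$ solutions can be removed. This need not be harmful: by the work of Agmon [2] and of Motzkin and Schoenberg [10], a projection onto a half-space may be over-relaxed by any factor below two. We therefore ask:

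*For a given set $C$, how large may $\lambda\nu$ be, and can averaging or a shorter first trial step enlarge the range?*

Sharp ranges have recently been studied for reflected and golden-ratio methods [12, 13]. We know of no such study for this rule.

For the algorithm of [4] and $\dim C\ge2$, Theorem 3.3 gives the following exact ranges. The operator classes are defined in Section 2.

| Operators $A$ | $C$ affine | $C$ not affine, $\gamma\le\frac12$ | $C$ not affine, $\gamma=1$ |
|---|---|---|---|
| pseudomonotone, class $\mathcal A_0$ | $\lambda\nu<3/2$ | $\lambda\nu\le1$ | $\lambda\nu\le1$ |
| affine, sector constant $c$ | $\lambda\nu<\kappa_2(c)$ | $\lambda\nu\le\kappa_1(c)$ | $\lambda\nu\le1$ |
| gradients of convex quadratics | $\lambda\nu<8/5$ | $\lambda\nu\le4/3$ | $\lambda\nu\le1$ |

Here
$$\kappa_1(c)=2-\frac4{3+\sqrt{1+8c}},\qquad \kappa_2(c)=2-\frac4{5+\sqrt{9+16c}}.$$
Thus the only feature of $C$ that matters is whether it is affine. On a non-affine set the failure is abrupt: just above $\kappa_1(c)$, one step can multiply the distance to the solution by an arbitrarily large factor (Theorem 3.2).

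Some of the examples behind this table use the fixed-point constraint of [4]. Theorem 3.4 treats the VIP alone, which includes the method of [11]. There, averaging enlarges the range on affine sets. On non-affine sets with nonempty relative interior, neither averaging nor a shorter first step does.

The case $\lambda\nu=1$ can be read off from the proof of [4, Lemma 3.2], and our passage from one-step estimates to convergence is standard. The contributions are the remaining bounds, their sharpness on each individual set, and the attracting cycles. Building counterexamples by interpolating a finite cycle is a known technique; see [8].

## 2. Preliminaries

Throughout, $V$ is the closed linear span of $C-C$, and $\dim V\ge2$. Relative interiors are taken in $C+V$. We use the following classes of operators $A:H\to H$.

(a) $A\in\mathcal A_0$ if $A$ is continuous and pseudomonotone on $H$, is uniformly continuous on $C$, and satisfies $\|Az\|\le\liminf\|Av_n\|$ whenever $C\ni v_n\rightharpoonup z$. Pseudomonotonicity means that $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. These are the hypotheses used in [4], whose proof evaluates $A$ outside $C$.

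(b) For $0<c\le1$, $A\in\mathcal A_c$ if $A$ is affine and its linear part $L$ is bounded, monotone and satisfies
$$c\langle Lx,y\rangle^2\le\langle Lx,x\rangle\langle Ly,y\rangle\quad\forall x,y\in H. \tag{2.1}$$

We have $\mathcal A_c\subset\mathcal A_0$, and $\mathcal A_1$ consists of the gradients of continuous convex quadratics. For $c\in[0,1]$, the function
$$m_c(\theta)=1-\theta+c(1-\theta)^2/\theta$$
is strictly decreasing on $(0,1]$, with $m_c(\kappa_1(c)/2)=\frac12$ and $m_c(\kappa_2(c)/2)=\frac14$.

We use two demiclosedness principles. If $S:C\to C$ is a continuous pseudocontraction, or is asymptotically nonexpansive with a fixed point, then $v_n\rightharpoonup z$ and $v_n-Sv_n\to0$ imply $Sz=z$. The first case follows from Minty's lemma; for the second see [5].

**Lemma 2.1** (see [16]). *Let $0\le a_{n+1}\le(1-s_n)a_n+s_nb_n$, where $s_n\in[0,1]$, $\sum s_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

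**Lemma 2.2** (see [15]). *In a Hilbert space, the points that have a nearest point in a given nonempty closed set are dense.*

**Lemma 2.3.** *If $C$ is not affine, there are $y\in C$ and $n\in V$ such that $h=\langle n,\cdot-y\rangle$ is nonnegative on $C$, and points $u_j,p_j\in C$ with $h(u_j)>0$ and*
$$\frac{\|u_j-p_j\|}{\|u_j-y\|}\to0,\qquad\frac{h(p_j)}{h(u_j)}\to0.$$

*Proof.* Take $x\in(C+V)\setminus C$ and $y=P_Cx$. The closed cone
$$K=\{n\in V:\langle n,v-y\rangle\ge0\ \ \forall v\in C\}$$
contains $y-x\ne0$ and contains no line. Since $V\setminus\{0\}$ is connected, $K$ has a boundary point $n\ne0$ in $V$.

Choose $n_j\in V\setminus K$ with $n_j\to n$, and $p_j\in C$ with $\langle n_j,p_j-y\rangle<0$. Moving $p_j$ towards $y$, we may assume $r_j:=\|p_j-y\|\le1$. Then $h(p_j)\le r_j\|n-n_j\|$. Fix $v\in C$ with $h(v)>0$. The points $u_j=(1-s_j)p_j+s_jv$, where $s_j=r_j\|n-n_j\|^{1/2}$, have the required properties. □

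**Lemma 2.4.** *Let $v_1,v_2$ be a basis of a plane $E\subset H$, and let $B$ be a bilinear form on $E$ with entries $B_{ij}=B(v_i,v_j)$. Suppose that $c\in[0,1]$ and*
$$B_{22}>0,\qquad B_{21}=(2c-1)B_{12},\qquad B_{11}B_{22}\ge cB_{12}^2.$$

*(i) Then $B(v,v)\ge0$ and $cB(v,w)^2\le B(v,v)B(w,w)$ on $E$.*

*(ii) If $B_{11}B_{22}>cB_{12}^2$ and $B_{ij}=\langle w_i,v_j\rangle$ with $w_i\in H$, then some bounded strongly monotone linear $L$ satisfies (2.1) and $Lv_i=w_i$.*

*Proof.* The symmetric part $B_s$ has determinant $\Delta\ge c(1-c)B_{12}^2$, so it is positive semidefinite. If $d$ is the determinant of the coordinates of $v,w$, then
$$B(v,w)=B_s(v,w)+(1-c)B_{12}d,\qquad B(v,v)B(w,w)=B_s(v,w)^2+\Delta d^2.$$
Now (i) follows from $c(X+(1-c)Y)^2\le X^2+c(1-c)Y^2$.

In (ii), $B_s$ is positive definite. Define $J:H\to E$ by $B(v_i,Jx)=\langle w_i,x\rangle$ for $i=1,2$. This is a bounded projection onto $E$. Put
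$$\langle Lx,y\rangle=B(Jx,Jy)+\langle x-Jx,y-Jy\rangle.$$
Then $L$ is strongly monotone and $Lv_i=w_i$. Part (i) and the Cauchy–Schwarz inequality give (2.1). □

The next lemma is a variant of a familiar smoothing argument; compare [6].

**Lemma 2.5.** *Let finitely many points $v_i$, vectors $g_i$ and numbers $\varphi_i$ in a Euclidean space satisfy*
$$\varphi_j>\varphi_i+\langle g_i,v_j-v_i\rangle\quad(i\ne j). \tag{2.2}$$
*Let $W_i$ be symmetric positive definite matrices. Then there is a smooth strongly convex function with Lipschitz gradient whose value, gradient and Hessian at $v_i$ are $\varphi_i$, $g_i$ and $W_i$.*

*Proof.* After subtracting the data of a small multiple of $\|x\|^2$, it suffices to find a convex function. Put
$$q_i(x)=\varphi_i+\langle g_i,x-v_i\rangle+\delta\sqrt{\delta^2+\langle W_i(x-v_i),x-v_i\rangle}-\delta^2.$$
Each $q_i$ is convex, has bounded first and second derivatives, and has the required data at $v_i$. For small $\delta>0$ we have $q_i(v_i)>q_j(v_i)$ whenever $j\ne i$.

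Let $\Theta$ be the convolution of the maximum function with a smooth even probability density of sufficiently small support. It is convex, nondecreasing in each variable, and has bounded first and second derivatives. The function $\Theta(q_1,q_2,\dots)$ equals $q_i$ near $v_i$, as required. □

## 3. Main Results

We call the data *admissible* if the following conditions hold. They include those of [4], with $F$ in place of $\rho F$.

- $A\in\mathcal A_0$. The mappings $F,f:C\to H$ are Lipschitz, and $F-f$ is $\mu$-strongly monotone for some $\mu>0$.
- $G=J^{F_1}_{\mu_1}(I-\mu_1B_1)J^{F_2}_{\mu_2}(I-\mu_2B_2)$. Here $F_i$ is maximal monotone with domain $C$, $J^{F_i}_{\mu_i}=(I+\mu_iF_i)^{-1}$, $B_i:C\to H$ is $b_i$-inverse-strongly monotone, and $0<\mu_i<2b_i$.
- The mappings $S_n:C\to C$ are uniformly Lipschitzian pseudocontractions. They converge uniformly on bounded sets to $\tilde S$, and $\mathrm{Fix}(\tilde S)=\bigcap_n\mathrm{Fix}(S_n)$.
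- $S:C\to C$, and $S^n$ is $k_n$-Lipschitz with $k_n=1+o(\alpha_n)$.
- $\Omega=\mathrm{Fix}(S)\cap\mathrm{Fix}(\tilde S)\cap\mathrm{Fix}(G)\cap\mathrm{VI}(C,A)\ne\emptyset$.

The control sequences $\alpha_n,\sigma_n\in(0,1]$ and $\beta_n\in[0,1]$ satisfy

(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(iii) $\limsup\sigma_n<1$.

The set $\Omega$ is closed and convex. We write $x^*$ for the unique point of $\mathrm{VI}(\Omega,F-f)$.

**Algorithm 3.1** (see [4] for $\gamma=1$).

**Initial step:** Choose $x_1\in C$.

**Step 1.** Solve $u_n=\sigma_nx_n+(1-\sigma_n)S_nu_n$. The solution exists and is unique by [7].

**Step 2.** Compute $z_n=Tu_n$ by Algorithm 1.1, and put $s_n=S^nGz_n$.

**Step 3.** Put $x_{n+1}=\beta_nx_n+(1-\beta_n)P_C[(I-\alpha_nF)s_n+\alpha_nf(x_n)]$.

For the VIP alone, that is, for $S=S_n=G=I$, this reads
$$x_{n+1}=\beta_nx_n+(1-\beta_n)P_C[(I-\alpha_nF)Tx_n+\alpha_nf(x_n)]. \tag{3.1}$$
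For (3.1) we replace (ii) by $\beta_n\to\beta\in[0,1)$. The method of [11] is the case $\beta_n=0$, $F=I$, $\gamma=1$.

Replacing $(A,\lambda,\nu)$ by $(\lambda A,1,\lambda\nu)$ changes neither $T$ nor the classes $\mathcal A_c$. **In all proofs we therefore take $\lambda=1$.** The projection inequality $\langle Au,\varepsilon\rangle\ge\|\varepsilon\|^2$ and (1.1) then give
$$\langle At,\varepsilon\rangle\ge(1-\nu/2)\|\varepsilon\|^2. \tag{3.2}$$

**Lemma 3.1.** *Let $c\in[0,1]$, $A\in\mathcal A_c$, $p\in\mathrm{VI}(C,A)$ and $u\in C$. Then $Tu$ is defined and*
$$\|Tu-p\|^2\le\|u-p\|^2-\chi\|u-Tu\|^2 \tag{3.3}$$
*in each of the following cases:*

*(a) $\lambda\nu\le\kappa_1(c)$, and either $c=0$ or $\gamma\le\frac12$. Here $\chi=1$.*

*(b) $C$ is affine and $\lambda\nu<2$. Here $\chi=4m_c(\lambda\nu/2)-1>-1$.*

*Proof.* Assume $\varepsilon\ne0$, since otherwise $Tu=u$. Put $\theta=\kappa_1(c)/2$ in (a) and $\theta=\nu/2$ in (b). We first show that
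$$\langle At,u-p\rangle\ge m_c(\theta)\tau\|\varepsilon\|^2. \tag{3.4}$$
For $c=0$, this follows from (3.2) and $\langle At,t-p\rangle\ge0$.

Let $c>0$ and $w=2c\tau(1-\theta)/\theta$. Then $t-w\varepsilon\in C$. This is clear in (b). In (a), the equation $m_c(\theta)=\frac12$ gives $\tau+w=\tau\theta/(1-\theta)\le2\tau\le1$. Consequently
$$\langle Ap,t-p\rangle\ge w\langle Ap,\varepsilon\rangle.$$
Also, (2.1) implies
$$\langle L(t-p),t-p\rangle\ge w\langle L(t-p),\varepsilon\rangle-\frac{w^2}{4c}\langle L\varepsilon,\varepsilon\rangle.$$
Add these inequalities, and use (3.2) together with $\tau\langle L\varepsilon,\varepsilon\rangle\le\theta\|\varepsilon\|^2$. We obtain
$$\langle At,t-p\rangle\ge\Big(w(1-\theta)-\frac{w^2\theta}{4c\tau}\Big)\|\varepsilon\|^2=\frac{c(1-\theta)^2}{\theta}\tau\|\varepsilon\|^2.$$
With (3.2), this proves (3.4).

In (a), (3.4) says that $p\in C(u)$, and (3.3) follows. In (b), the vector $a=P_VAt$ is nonzero by (3.2), and
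$$Tu=u-\frac{\tau\|\varepsilon\|^2}{2\|a\|^2}\,a. \tag{3.5}$$
So (3.4) gives $\langle u-Tu,u-p\rangle\ge2m_c(\theta)\|u-Tu\|^2$, which is (3.3). □

The next lemma follows the argument of [4, Lemmas 3.3 and 3.4]. We include it to show that no bound on $\lambda\nu$ is needed.

**Lemma 3.2.** *Let $A\in\mathcal A_0$. If $C\ni u_n\rightharpoonup z$ and $u_n-Tu_n\to0$, then $z\in\mathrm{VI}(C,A)$.*

*Proof.* The operator $A$ is bounded on bounded subsets of $C$. Since $Tu_n\in Q(u_n)$, we get $\tau_n\|\varepsilon_n\|^2\to0$. If $\|\varepsilon_n\|\ge\delta>0$ along a subsequence, then $\tau_n\to0$ along it. Rejection of the preceding trial gives $\|Au_n-A(u_n-\tau_n\varepsilon_n/\ell)\|>\nu\delta/2$, contrary to uniform continuity. Hence $\varepsilon_n\to0$.

Fix $x\in C$. By the projection inequality, $\langle Au_n,x-u_n\rangle\ge-\delta_n$ with $0\le\delta_n\to0$. We may assume $Az\ne0$, so that $\liminf\|Au_n\|>0$. The points $v_n=x+\delta_nAu_n/\|Au_n\|^2$ tend to $x$ and satisfy $\langle Au_n,v_n-u_n\rangle\ge0$. Pseudomonotonicity and continuity give $\langle Ax,x-z\rangle\ge0$. Minty's lemma completes the proof. □

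**Theorem 3.1.** *Let the data be admissible, with $A\in\mathcal A_c$ and $c\in[0,1]$.*

*(a) Suppose that the hypothesis of Lemma 3.1(a) holds, or that $C$ is affine and $\lambda\nu<\kappa_2(c)$. Then Algorithm 3.1 is well defined, and $x_n\to x^*$ provided $S^nx_n-S^{n+1}x_n\to0$.*

*(b) Suppose that $\lambda\nu\le1$, or that $C$ is affine and $\lambda\nu<(3+\beta)/2$. Then (3.1) is well defined and $x_n\to x^*$.*

*Proof.* The iterates exist by Lemma 3.1. Put $p=x^*$, $\Gamma_n=\|x_n-p\|^2$ and
$$r_n^2=\|x_n-u_n\|^2+\|u_n-z_n\|^2+\|z_n-Gz_n\|^2+\|x_n-s_n\|^2.$$

**Claim 1.** We have $r_n=O(\sqrt{\Gamma_n})$, and for some $c_0>0$ and all large $n$,
$$\|s_n-p\|^2-\beta_n\|x_n-s_n\|^2\le(1+o(\alpha_n))\Gamma_n-2c_0r_n^2. \tag{3.6}$$
Pseudocontractivity gives $\|u_n-p\|^2\le\langle x_n-p,u_n-p\rangle$, that is,
$$\|u_n-p\|^2\le\Gamma_n-\|x_n-u_n\|^2.$$
As a composition of averaged mappings (see [3]), $G$ satisfies $\|Gz-p\|^2\le\|z-p\|^2-c_1\|z-Gz\|^2$ for some $c_1>0$. In (a), these inequalities and (3.3), where $\chi>0$, prove the claim.

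In (b), we have $u_n=x_n$, $s_n=z_n$ and $r_n^2=2\|x_n-z_n\|^2$. Moreover, (3.3) holds with $\chi=1$ or $\chi=3-2\nu$. Thus $\chi+\beta>0$, which gives (3.6). Finally, (3.3) implies $(1+\chi)\|x_n-z_n\|\le2\sqrt{\Gamma_n}$.

**Claim 2.** The sequence $\{x_n\}$ is bounded.

Let $v_n=Fs_n-f(x_n)$ and $q_n=P_C(s_n-\alpha_nv_n)$. Then $\|v_n\|=O(1+\sqrt{\Gamma_n})$, and
$$\begin{aligned}
\Gamma_{n+1}&=\beta_n\Gamma_n+(1-\beta_n)\big[\|q_n-p\|^2-\beta_n\|x_n-q_n\|^2\big],\\
\|q_n-p\|^2&\le\|s_n-p\|^2-2\alpha_n\langle v_n,s_n-p\rangle+\alpha_n^2\|v_n\|^2,\\
\|x_n-q_n\|^2&\ge\|x_n-s_n\|^2-2\alpha_nr_n\|v_n\|,\\
\langle v_n,s_n-p\rangle&=\langle(F-f)x_n,x_n-p\rangle+O\big(r_n(1+\sqrt{\Gamma_n})\big).
\end{aligned}$$
Put $\alpha_n'=(1-\beta_n)\alpha_n$. Using (3.6), Young's inequality and strong monotonicity, we get
$$\Gamma_{n+1}\le(1-2\mu\alpha_n')\Gamma_n+\alpha_n'\big[d_n+o(1)(1+\Gamma_n)\big], \tag{3.7}$$
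where $d_n=2\langle(f-F)p,x_n-p\rangle-c_0r_n^2/\alpha_n$. Hence $\Gamma_{n+1}\le(1-\mu\alpha_n')\Gamma_n+O(\alpha_n')$ for large $n$, which proves the claim.

**Claim 3.** We have $\limsup d_n\le0$.

Otherwise, along a subsequence, $d_n\ge\delta>0$ and $x_n\rightharpoonup z$. Then $r_n\to0$ along it. Lemma 3.2 and demiclosedness give $z\in\mathrm{VI}(C,A)\cap\mathrm{Fix}(G)$. Since $x_n-u_n=(1-\sigma_n)(x_n-S_nu_n)$, we have $u_n-\tilde Su_n\to0$, so $\tilde Sz=z$. Also $x_n-S^nx_n\to0$, and therefore
$$\|x_n-Sx_n\|\le(1+k_1)\|x_n-S^nx_n\|+\|S^nx_n-S^{n+1}x_n\|\to0.$$
Thus $z\in\Omega$ and $\langle(f-F)p,z-p\rangle\le0$, a contradiction.

Lemma 2.1 applied to (3.7) finishes the proof. □

We turn to necessity. The first obstruction is that $C(u)$ may be empty.

**Lemma 3.3.** *If $\lambda\nu\le2-\gamma$, then $y\in C(u)$ for all $A\in\mathcal A_0$ and $u\in C$. If $\lambda\nu>2-\gamma$ and $C$ is not affine, or if $\lambda\nu\ge2$, then $C(u)=\emptyset$ for some strongly monotone $A\in\mathcal A_1$ and some $u\in C$.*

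*Proof.* The first assertion follows from (3.2). For the second, put $\theta=\min\{\nu/2,1\}$. If $C$ is not affine, take $y,n$ and $u=u_1$ from Lemma 2.3, put $e=u-y$, and scale $n$ so that $\langle n,e\rangle=\|e\|^2$. If $C$ is affine, then $\theta=1$; take any distinct $u,y\in C$, with $e=u-y$ and $n=0$.

Let $t=u-\gamma e$, $a=(1-\theta)n$ and $w=e-a$. Then $\langle w,e\rangle=\theta\|e\|^2$. The operator
$$Ax=a+\frac{\langle w,x-t\rangle}{\gamma\langle w,e\rangle}\,w+P_{e^\perp}(x-t)$$
is strongly monotone and belongs to $\mathcal A_1$. We have $Au=e$ and $At=a$, so the first trial is accepted. For every $x\in C$,
$$\langle a,u-x\rangle\le(1-\theta)\|e\|^2<\tfrac\gamma2\|e\|^2. \qquad\Box$$

For $\lambda\nu<2$, this obstruction disappears when $\gamma$ is small. The next one does not.

**Theorem 3.2.** *Let $C$ be non-affine, let $c\in(0,1]$ and $\kappa_1(c)<\lambda\nu<2$, and let $R>0$. There are a strongly monotone $A\in\mathcal A_c$ and distinct points $u,p\in C$ such that*
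$$Ap=0,\qquad y\in C(u),\qquad\|Tu-p\|>R\|u-p\|.$$
*For every $\lambda\nu\in(1,2)$, the same conclusion holds with some $A\in\mathcal A_0$ that is the Lipschitz gradient of a smooth strongly convex function.*

*Proof.* Put $\theta=\nu/2$. Since $m_c(\theta)<\frac12$, we can fix $q$ with
$$c(1-\theta)^2/\theta<q<\theta-\tfrac12.$$
Take $y,n$ and $(u,p)=(u_j,p_j)$ from Lemma 2.3. Put $e=u-y$ and scale $n$ so that $\langle n,e\rangle=\|e\|^2$. As $j\to\infty$,
$$\xi:=\frac{\langle e,u-p\rangle}{\|e\|^2}\to0,\qquad\eta:=\frac{\langle n,u-p\rangle}{\|e\|^2}\to1.$$
For a trial step $\tau<\frac12$, consider the following linear system in $N,M,D$:
$$D=1+N-\theta,\qquad\xi+N\eta=\tau(q+2cD+\theta),\qquad(D-M)\xi+M\eta=\tau(q+D). \tag{3.8}$$
It is nonsingular at $(\xi,\eta)=(0,1)$. As $\tau\to0$, its solution at that point satisfies $N>0$, $D\to1-\theta$ and $M/\tau\to q+1-\theta\in(0,\frac12)$. We may thus fix first a small $\tau$ and then a large $j$ so that $\xi\ne\eta$ and
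$$N>0,\quad0<M<\frac\tau2<D<\theta,\quad q\theta>cD^2,\quad\frac{\tau/2-M}{D-M}\|e\|>(R+1)\|u-p\|. \tag{3.9}$$
Put
$$t=u-\tau e,\qquad g=e+Nn,\qquad a=(D-M)e+Mn.$$

**Claim 1.** Any strongly monotone $A$ with $Ap=0$, $Au=g$ and $At=a$ has the required properties.

We have $P_C(u-g)=P_C(y-Nn)=y$ and $\langle g-a,e\rangle=\theta\|e\|^2$. So (1.1) holds with equality at $\tau$, and strong monotonicity rejects every larger step. Since $D>\tau/2$, we have $y\in C(u)$. Every $z\in C(u)$ satisfies $\langle n,u-z\rangle\le\|e\|^2$, and hence
$$\tfrac\tau2\|e\|^2\le\langle a,u-z\rangle\le(D-M)\|e\|\|u-z\|+M\|e\|^2.$$
By (3.9), $\|u-z\|>(R+1)\|u-p\|$, which proves the claim.

**Claim 2.** Such an operator exists in $\mathcal A_c$.

The vectors $v_1=t-p$ and $v_2=u-t$ are independent because $\xi\ne\eta$. With $w_1=a$ and $w_2=g-a$, system (3.8) gives
$$(B_{ij})=(\langle w_i,v_j\rangle)=\tau\|e\|^2\begin{pmatrix}q&D\\(2c-1)D&\theta\end{pmatrix}.$$
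Apply Lemma 2.4(ii) and set $Ax=L(x-p)$.

**Claim 3.** Such an operator exists among gradients.

Given $\nu\in(1,2)$, choose $c>0$ with $\kappa_1(c)<\nu$. Assign the values $0$, $\delta$, $B_{12}+2\delta$ and the gradients $0,a,g$ to the points $p,t,u$. These data satisfy (2.2) for small $\delta>0$, because $B_{11}>0$ and $\langle g,u-p\rangle>B_{22}>B_{12}>0$. Apply Lemma 2.5 in a finite-dimensional subspace $E$ containing the data, obtaining $\varphi$. The gradient of $\varphi(P_Ex)+\frac12\|x-P_Ex\|^2$ is Lipschitz and weakly continuous, so it lies in $\mathcal A_0$. □

Fix $\lambda,\nu,\ell,\gamma$ and control sequences satisfying (i)–(iii). We say that Algorithm 3.1 is *valid on $\mathcal A_c$* if the conclusion of Theorem 3.1(a) holds for all admissible data with $A\in\mathcal A_c$ and all $x_1\in C$.

**Theorem 3.3.** *Let $\dim C\ge2$ and $c\in[0,1]$.*

*(a) If $C$ is affine, Algorithm 3.1 is valid on $\mathcal A_c$ if and only if $\lambda\nu<\kappa_2(c)$.*

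*(b) If $C$ is not affine, and $c=0$ or $\gamma\le\frac12$, it is valid on $\mathcal A_c$ if and only if $\lambda\nu\le\kappa_1(c)$.*

*(c) If $C$ is not affine and $\gamma=1$, it is valid on $\mathcal A_c$ if and only if $\lambda\nu\le1$.*

*Proof.* Sufficiency is Theorem 3.1. Necessity in (c), and for $\nu\ge2$ in (b), follows from Lemma 3.3.

Next, suppose that
$$p\in\mathrm{VI}(C,A),\qquad u\in C\setminus\mathrm{VI}(C,A),\qquad\|Tu-p\|\ge\|u-p\|. \tag{3.10}$$
The mapping
$$Sx=p+\min\{1,\|x-p\|/\|u-p\|\}(u-p)$$
is a nonexpansive retraction onto $[p,u]$. Hence $S^n=S$, and $STu=u$. Take $S_n=I$, $B_i=0$, $F_i$ the normal cone of $C$, $F=I$, $f\equiv u$ and $x_1=u$. Then $p\in\Omega$, while $x_n=u\notin\Omega$ for all $n$. So (3.10) rules out validity.

Theorem 3.2 supplies (3.10) in the remaining cases of (b). For (a), let $\nu\ge\kappa_2(c)=:2\theta$ and put
$$(B_{ij})=\gamma\begin{pmatrix}c(1-\theta)^2/\theta&1-\theta\\(2c-1)(1-\theta)&\theta\end{pmatrix}.$$
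Choose a unit vector $e\in V$ and put $v_2=\gamma e$. Choose $v_1\in V$ independent of $e$ with $\langle e,v_1\rangle=B_{11}+B_{21}$, and let $E=\operatorname{span}\{v_1,v_2\}$. Fix $p\in C$, and define
$$\langle Ax,w\rangle=B(P_E(x-p),P_Ew),\qquad u=p+v_1+v_2.$$
By Lemma 2.4(i), $A\in\mathcal A_c$. Testing against $v_1,v_2$ shows that $Au=e$. The first trial is accepted because $B_{22}/\gamma=\theta$. Thus $t=p+v_1$ and $\langle At,u-p\rangle=\gamma m_c(\theta)=\gamma/4$. By (3.5), $\|Tu-p\|=\|u-p\|$, which gives (3.10). □

We finally remove the fixed-point constraint and show that both thresholds in Theorem 3.1(b) are sharp.

**Theorem 3.4.** *Let $\dim C\ge2$, $\beta\in[0,1)$, $\ell\in(0,1)$ and $\gamma\in(0,1]$.*

*(a) Let $C$ be affine and $(3+\beta)/2<\lambda\nu<2$. There are admissible data, with $A$ affine and monotone, and a point $x_1$ for which (3.1) is unbounded whenever $\sup_n(\alpha_n+|\beta_n-\beta|)$ is sufficiently small.*

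*(b) Let $C$ be non-affine with nonempty relative interior, and let $1<\lambda\nu<2$. There are a Lipschitz $A\in\mathcal A_0$ with $\mathrm{VI}(C,A)\ne\emptyset$ and a nonempty relatively open set $U\subset C$ with the following property. Given $F$ and $f$, if $\sup_n(\alpha_n+|\beta_n-\beta|)$ is sufficiently small, then every sequence (3.1) starting in $U$ is well defined and has no weak limit. If $\beta=0$, then $A$ can be the gradient of a smooth strongly convex function.*

*Proof.* Put $\theta=\nu/2$ and $b=1-\beta$. Pairs denote coordinates with respect to orthonormal vectors $e_1,e_2\in V$, and $P$ is the orthogonal projection onto their span.

(a) Assume $C=V$. Put $s=\sqrt{1/\theta-1}$ and $A(\xi,\eta)=\gamma^{-1}(\xi-s\eta,s\xi)$, and extend $A$ by $A=AP$. On the line $\mathbb Re_1$ the first trial is accepted, and (3.5) gives $Tx=(1-\frac1{2-\nu})x$. Take $F=I$, $f=0$ and $x_1=e_1$. Each step of (3.1) then multiplies $x_n$ by a number close to $1-b/(2-\nu)<-1$.

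(b) Apply Lemma 2.2, in $C+V$, to the complement of the relative interior of $C$. We obtain a ball in $C$ that touches the relative boundary. After a translation and a choice of $e_2$,
$$\{x\in V:\|x-\rho e_2\|\le\rho\}\subset C\subset\Pi:=\{x\in V:\langle x,e_2\rangle\ge0\} \tag{3.11}$$
for some $\rho>0$. In Claims 1–3 the feasible set is $\Pi$, and $\Phi=\beta I+bT$.

Choose $\vartheta\in(0,\gamma/2)$ so that $1-\vartheta$ is not an integer power of
$$r=1-\frac{b\vartheta}{2(1-\vartheta)}\in(0,1).$$
Only countably many values of $\vartheta$ are excluded. Fix a trial step $\tau<(\nu-1)/3$. Choose $\omega\in(1-\theta+\tau,(1-\tau)/2)$ so that $\eta=1-\tau-2\omega\in(0,1)$ differs from all the numbers $\beta r^i$ and $(1-\vartheta)\beta r^i$. Put $N=\omega+\theta-1>\tau$. Let $k\ge1$ be the least integer with $h:=\beta r^{k-1}<\eta$. The last parameter $\delta>0$ is small, and limits in Claims 1–3 refer to $\delta\to0$.

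**Claim 1.** There are points $u_i,t_i$ and vectors $g_i,a_i$ $(0\le i\le k)$ such that $\Phi$ maps $u_0\mapsto u_1\mapsto\dots\mapsto u_k\mapsto u_0$ whenever $Au_i=g_i$, $At_i=a_i$, and the trials larger than $\tau$ are rejected at $u_0$.

*The expanding step.* With $M=\frac\tau2(1+\delta^2)-\omega\delta$, put
$$u_0=(0,\delta),\quad g_0=(1,N/\delta),\quad t_0=(-\tau,(1-\tau)\delta),\quad a_0=(\omega,M/\delta).$$
Then $y_0=(-1,0)$ and $\varepsilon_0=(1,\delta)$. Since $\langle g_0-a_0,\varepsilon_0\rangle=\theta-M$, the trial $\tau$ is strictly accepted. The point $z_0=(-\delta,0)$ lies on the boundaries of both $\Pi$ and $Q(u_0)$, and
$$u_0-z_0=\frac\delta\omega a_0-\Big(\frac M\omega-\delta\Big)e_2.$$
Both multipliers are positive. Hence $Tu_0=z_0$ and $u_1=\delta(-b,\beta)$.

*The descent.* For $1\le i<k$, put
$$g_i=\frac{\vartheta\langle a_0,u_i\rangle}{\gamma\|a_0\|^2}a_0,\quad t_i=u_i-\gamma g_i,\quad a_i=(1-\vartheta)g_i,\quad u_{i+1}=u_i-\frac{b\gamma}{2(1-\vartheta)}g_i.$$
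These steps occur only if $\beta>0$. We have
$$u_i/\delta\to(-b,\beta r^{i-1})\quad(1\le i\le k),\qquad t_i/\delta\to(-b,(1-\vartheta)\beta r^{i-1})\quad(1\le i<k).$$
The point $u_i-g_i$ is interior to $\Pi$, and the first trial is strictly accepted. The point given by (3.5) is also interior. So $\Phi u_i=u_{i+1}$.

*The return.* Let $w=u_k-u_0$, so that $w/\delta\to-(b,1-h)$. Let $y_k$ have second coordinate $\delta h/2$ if $\beta>0$, and $\delta\eta/2$ if $\beta=0$. Choose its first coordinate so that $g_k=u_k-y_k$ satisfies $b\gamma\langle g_k,w\rangle=\frac32\|w\|^2$. Put
$$t_k=u_k-\gamma g_k,\qquad a_k=\zeta w,\qquad\zeta=\frac{b\gamma\|g_k\|^2}{2\|w\|^2}.$$
Then $g_k,a_k=O(\delta)$ and $\langle a_k,g_k\rangle=\frac34\|g_k\|^2$, so the first trial is strictly accepted. Formula (3.5) gives the interior point $Tu_k=u_k-w/b$. Thus $\Phi u_k=u_0$, and the claim follows.

Suppose now that $A$ is smooth near the plane and that the rejections at $u_0$ are strict. Near each $u_i$, the accepted trial and the active constraints are then constant. So $T$ is smooth there, and $T'(u_i)$ depends continuously on $A'(u_i)$ and $A'(t_i)$. Let $Z$ be the reflection in $a_k^\perp$. Differentiating (3.5) gives
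$$\Phi'(u_k)v=v-\frac{b\gamma\langle g_k,A'(u_k)v\rangle}{\|a_k\|^2}a_k-\frac1\zeta ZA'(t_k)\big(v-\gamma A'(u_k)v\big). \tag{3.12}$$

**Claim 2.** Some Lipschitz $A\in\mathcal A_0$ realizes the cycle, with $\|(\Phi^{k+1})'(u_0)\|<1$.

Call $\langle a_0,v\rangle/M$ the *level* of $v$. If $v=O(\delta)$, its level is $\langle v,e_2\rangle/\delta+O(\delta)$. The level of $t_0$ tends to $\eta$. The level of $t_k$ tends to $(1-\gamma/2)h$ if $\beta>0$, and to $\gamma\eta/2$ if $\beta=0$.

List the points $u_i,t_i$ as $v_1,v_2,\dots$, starting with $v_1=t_k$ and continuing in order of increasing level. By the choice of $\vartheta$ and $\omega$, there are no ties among $v_2,v_3,\dots$. Let $n_j$ be the vector prescribed at $v_j$. We check that
$$\langle n_j,v_j-v_i\rangle>0\quad(i<j). \tag{3.13}$$

- If $v_j\ne u_0,u_k$, then $n_j$ is a positive multiple of $a_0$. All earlier points, including $t_k$, have lower level, because $\vartheta<\gamma/2$ and $h<\eta$.
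- If $v_j=u_k$, the earlier points are $t_k$ and possibly some $t_i$ with $1\le i<k$. We have $u_k-t_k=\gamma g_k$. For the others, $u_k-t_i$ is a positive multiple of $a_0$, and $\langle g_k,a_0\rangle/M\to h/2>0$.
- If $v_j=u_0$, then $\langle g_0,u_0-t_0\rangle>0$. Every other point $v$ has a limiting level $h'<1$, and $\langle g_0,u_0-v\rangle\to N(1-h')>0$.

Fix such a small $\delta$. We now use Afriat's construction [1]. Start with $\varphi_1=0$ and $K_1=1$. For $j\ge2$, choose
$$\varphi_j>\max_{i<j}\big(\varphi_i+K_i\langle n_i,v_j-v_i\rangle\big).$$
By (3.13), every sufficiently large $K_j$ satisfies $\varphi_i>\varphi_j+K_j\langle n_j,v_i-v_j\rangle$ for all $i<j$. Lemma 2.5 yields a function $\varphi$ on the plane with gradient $K_jn_j$ and Hessian $\zeta I$ at $v_j$.

Choose a smooth positive function $\psi$ on the plane, constant outside a compact set, such that
$$\psi=1/K_j\ \text{ near }v_j\ (j\ge2),\qquad\psi(t_k)=1,\qquad\nabla\psi(t_k)=-2\zeta a_k/\|a_k\|^2.$$
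At the finitely many trial points preceding $t_0$, take $\psi$ so small that (1.1) fails strictly. This is possible because these points differ from all $v_j$ and $\langle g_0,\varepsilon_0\rangle=1+N>\theta\|\varepsilon_0\|^2$. With $\mathbb B$ the closed unit ball, define
$$Ax=\psi(Px)\big[\nabla\varphi(Px)+\zeta P_{\mathbb B}(x-Px)\big].$$
The bracket is the gradient of a coercive convex function. Hence $A$ is pseudomonotone, and its VIP is solvable on every nonempty closed convex set. Moreover, $A$ is Lipschitz, $A(V)\subset V$, and $\|A(\cdot)\|$ is weakly lower semicontinuous.

We have $A'(t_k)=\zeta Z$ and $A'(v_j)=\zeta I/K_j$ for $j\ge2$. As $\min_{j\ge2}K_j\to\infty$, all $\Phi'(u_i)$ stay bounded, and $\Phi'(u_k)\to0$ by (3.12). This proves the claim.

**Claim 3.** If $\beta=0$, Claim 2 holds with the gradient of a smooth strongly convex function.

Here $k=1$. Assign to $t_1,u_1,t_0,u_0$ the values
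$$0,\qquad\tfrac78\gamma\|g_1\|^2,\qquad\sqrt\delta,\qquad\tau/2.$$
We verify (2.2) for small $\delta$.

- It holds between $t_1$ and $u_1$ because $\frac34<\frac78<1$. The tangent functions at these two points are $O(\delta)$ at $t_0$ and $u_0$.
- The tangent function at $t_0$ tends to $\tau(\omega+\tau/2)<\tau/2$ at $u_0$. Its limits at $t_1$ and $u_1$ are at most $-\tau\eta/4$.
- The tangent function at $u_0$ equals $\tau/2-\tau(1+N)<0$ at $t_0$. Its limits at $t_1$ and $u_1$ are at most $(\tau-N)/2<0$.

Let $\varphi$ be any interpolant given by Lemma 2.5. Consider a trial $\tau'>\tau$ and $t'=u_0-\tau'\varepsilon_0$. The tangent function at $t_1$ gives $\varphi(t')\ge-O(\delta)$, so convexity yields
$$(\tau'-\tau)\langle\nabla\varphi(t'),\varepsilon_0\rangle\le\sqrt\delta+O(\delta).$$
Thus $\tau'$ is strictly rejected for small $\delta$, whatever the Hessians are.

Prescribe the Hessian $I/(2\gamma)$ at $u_1$. Since $w=-\delta(1,1)$, we have $Ze_1=-e_2$. By (3.12), $\Phi'(u_1)e_1=0$ if the Hessian $W$ at $t_1$ satisfies
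$$We_1=2\zeta\Big(-e_2+\frac{\langle g_1,e_1\rangle}{2\|a_1\|^2}a_1\Big).$$
The first coordinate of this vector is positive, because $\langle a_1,e_1\rangle<0$ and $\langle g_1,e_1\rangle=\delta(\eta/2-3/\gamma)<0$. Hence such a symmetric positive definite $W$ exists.

Put $Ax=\nabla\varphi(Px)+\xi(x-Px)$ with $\xi>0$ small. By symmetry, $\Phi'(u_0)$ and $\Phi'(u_1)$ commute with $P$. Near $u_0$, the map $\Phi=T$ takes values in the boundary of $\Pi$. So $\Phi'(u_0)$ maps the plane into $\mathbb Re_1$, and $(\Phi^2)'(u_0)$ vanishes on the plane. On the orthogonal complement, $(\Phi^2)'(u_0)$ is multiplication by
$$\Big(1-\frac\delta\omega\xi(1-\tau\xi)\Big)\Big(1-\frac1\zeta\xi(1-\gamma\xi)\Big)\in(0,1).$$
This proves the claim.

**Claim 4.** The trapping persists on $C$.

Choose small disjoint closed balls $U_i$ about $u_i$, relative to $\Pi$, on which $\Phi$ is Lipschitz and the line-search tests are uniformly strict. The map $\Phi^{k+1}$ sends a smaller ball $U'$ about $u_0$ into a concentric ball of strictly smaller radius. Hence there is $\delta_0>0$ with the following property: if a sequence in $\Pi$ starts in $U'$ and satisfies $\|X_{n+1}-\Phi X_n\|\le\delta_0$ whenever $X_n\in\bigcup U_i$, then it visits $U_0,\dots,U_k$ cyclically. Such a sequence has no weak limit.

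Let $T_s$ be the rule for $A$ on $sC$. We show that $T_s\to T$ uniformly on $sC\cap\bigcup U_i$ as $s\to\infty$, if the $U_i$ are small enough. For closed convex sets $K,K'$, with $z=P_Kx$ and $z'=P_{K'}x$, the projection inequalities give
$$\|z-z'\|^2\le\|x-z\|\operatorname{dist}(z',K)+\|x-z'\|\operatorname{dist}(z,K'). \tag{3.14}$$
By (3.11), $\operatorname{dist}(\cdot,sC)\to0$ uniformly on bounded subsets of $\Pi$. So the points $y$ converge uniformly, the accepted trials eventually agree, and the coefficients of the half-spaces $Q(x)$ converge uniformly.

By Claim 1, each $y_i$ lies strictly inside $Q(u_i)$. Therefore, for $x\in sC\cap U_i$ and large $s$, the two cut sets contain a common fixed ball of $V$. Moving a point in a bounded part of either set a fraction $o(1)$ of the way to the centre of this ball puts it in the other set. Now (3.14) gives $T_s\to T$.

Fix a large $s$ and put $\tilde Ax=s^{-1}A(sx)$. The rule for $\tilde A$ on $C$ is $x\mapsto s^{-1}T_s(sx)$. For the corresponding sequence (3.1), the points $X_n=sx_n$ satisfy
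$$\|X_{n+1}-\Phi X_n\|\le\delta_0/2+O(\alpha_n+|\beta_n-\beta|)$$
whenever $X_n\in\bigcup U_i$. Thus (b) holds for $\tilde A$, with $U$ the relative interior of $s^{-1}U'$. □

**Remark 3.1.** The loss on non-affine sets comes from projecting onto an intersection. Suppose that Step 3 of Algorithm 1.1 is replaced by the successive projections $P_CP_{Q(u)}u$, as in [9]. Then Theorem 3.1(a) holds on every $C$ for $A\in\mathcal A_0$ and $\lambda\nu<3/2$. Indeed, (3.4) with $c=0$ and $\theta=\lambda\nu/2$ gives (3.3) for $P_{Q(u)}u$ with $\chi=3-2\lambda\nu$. Lemma 3.2 uses only membership in $Q(u)$, and the proof of Theorem 3.1 applies with $GP_C$ in place of $G$.

**Remark 3.2.** Theorem 3.3 does not give the exact range on non-affine sets when $c>0$ and $\frac12<\gamma<1$. For (3.1), we have not settled the endpoint $\lambda\nu=(3+\beta)/2$, or whether Theorem 3.4(b) holds with a monotone operator for every $\beta>0$.
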